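# Interpolatory Newton-PBS methods and order barriers for weakly nonlinear systems with a root at a branch point

Claude

*Autonomous unpublished manuscript*

**Abstract** With sufficiently accurate inner solves, the modified Newton-PBS method has order $1+2p$ under a Hölder condition of exponent $p$. We determine how far this order can be raised when the root is a branch point. The systems considered have a nonsingular linear part and a diagonal nonlinearity that expands at the root in the powers $t^{1+p},t^{1+2p},\dots$, where $p\in(0,1]$ is known. For deterministic methods without memory that use $m\ge2$ evaluations of Hermite type, the maximal order is exactly
$$\omega_m=\tfrac12\left[(1+\sqrt p)^m+(1-\sqrt p)^m\right].$$
A method with one Jacobian and $m-1$ function values attains this order on an invariant cone, which one extra function value reaches from any nearby starting point. In particular, the three evaluations of the modified Newton method give order $1+3p$. If function values and Jacobians may be taken at unrelated points, the order is at most $(1+\sqrt p)^m$. In both settings the supremum of the efficiency index is $1+\sqrt p$.

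**Keywords** Modified Newton-PBS method · Complex nonlinear systems · Branch point · Maximal order · Lower bounds

**Mathematics Subject Classification** 65H10 · 65F10 · 65Y20

## 1 Introduction

Let $F:\mathbb D\subset\mathbb C^n\to\mathbb C^n$, and consider the system
$$F(v)=0.\tag{1.1}$$
For many discretized semilinear equations, $F$ is a linear map plus a componentwise nonlinearity, and $F'(v)=W(v)+iT(v)$ with real symmetric $W(v)$ and $T(v)$. A common solver is the modified Newton method [1, 2],
$$y=v-F'(v)^{-1}F(v),\qquad v^+=y-F'(v)^{-1}F(y),\tag{1.2}$$
whose linear systems may be solved inexactly [3].

Zhang, Wu, Xiao and Xie [4] combined (1.2) with the parameterized block splitting (PBS) iteration of Huang [5] and obtained the MN-PBS method. Following Chen, Lin and Wu [6], they assume
$$\|F'(v)-F'(v_*)\|\le R\|v-v_*\|^p,\qquad 0<p\le1,\tag{1.3}$$
at the root $v_*$. They state the order $1+2p$ for sufficiently accurate inner solves [4, Corollary 4.2].

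A map that is complex differentiable in a full neighborhood of $v_*$ satisfies (1.3) with $p=1$. A smaller exponent therefore matters only when the root is a singular point. This happens in the first test problem of [4], where the nonlinearity is $v^{4/3}$ and the root is its branch point. We ask for the best order that a given number of evaluations can deliver at such a root, when $F$ is accessed only through evaluations, as in (1.2).

For analytic scalar equations the answer is known. Kung and Traub [7] attained order $2^{m-1}$ with $m$ evaluations and conjectured that it is maximal. Woźniakowski [8] proved the bound for Hermite data, and Colbrook [9] recently proved it for arbitrary derivative evaluations. Castro Marín [10] established the corresponding upper bound for systems. These results concern analytic roots and do not give the best order when $p<1$.

For the class $\mathcal F_p$ of Definition 3.1, with $p$ known, we prove the following about deterministic methods without memory. Order is measured on the cone of Definition 4.1.

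1. One Jacobian and $m-1$ function values give order $\omega_m$, where $\omega_2=1+p$, $\omega_3=1+3p$, $\omega_4=1+6p+p^2$, and so on (Theorem 4.1).
2. No method using $m$ evaluations of Hermite type has higher order, even if it uses higher derivatives (Theorem 5.1(i)).
3. No method using $m$ evaluations of $F$ and $F'$ at arbitrary points has order above $(1+\sqrt p)^m$, which is at most $2\omega_m$ (Theorem 5.1(ii)).

For the exponent $4/3$, three evaluations thus give order $2$ instead of $5/3$. At $p=1$ the formula reduces to the Kung–Traub value, so the new content is the range $p<1$.

Our method combines the interpolation principle of [1, 7] with the elimination of fractional powers familiar from Richardson extrapolation [11]. The lower bounds use indistinguishable problems and successive corrections that preserve earlier answers, as in Brent, Winograd and Wolfe [12] and in [9, 10]. The additional difficulty is that moving the root also moves the singularity, so the admissible perturbations do not form a linear space.

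Throughout, $\|\cdot\|$ is the maximum norm, $\mathbf 1=(1,\dots,1)^T$, and powers are principal values. We write $X\asymp Y$ if $X/Y$ lies between two positive constants, and $\psi[u_1,\dots,u_k]$ for a divided difference.

Section 2 recalls the PBS method. Section 3 constructs the new iteration, and Section 4 proves its local convergence. The order barriers are proved in Section 5. Section 6 gives examples, and Section 7 concludes.

## 2 The parameterized block splitting (PBS) method

Let $J=W+iT$ with $W,T$ real symmetric, and let $\zeta,\alpha>0$.

**Algorithm 1** The PBS method [5] for $Jd=c_1+ic_2$, with $c_1,c_2$ real.

Set $\xi_0'=0$. For $l=0,1,\dots$, compute
$$\begin{cases}(\zeta T+W)\xi_{l+1}=c_1+\zeta c_2-[(\zeta\alpha+1)W+(\zeta-\alpha)T]\xi'_l,\\ (\alpha W+T)\xi'_{l+1}=c_2-T\xi_{l+1},\\ d_{l+1}=\xi_{l+1}+(1+i\alpha)\xi'_{l+1}.\end{cases}$$

**Remark 2.1** Let $Q(J)$ be the iteration matrix. Suppose that $W$ is positive definite and $T$ is positive semidefinite. Simultaneous diagonalization shows that the nonzero eigenvalues of $Q(J)$ have the form
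$$1-\frac{\alpha(1+\mu^2)}{(\alpha+\mu)(1+\zeta\mu)},$$
where $\mu\ge0$ is an eigenvalue of $W^{-1}T$. The spectral radius is therefore below one whenever $0<\alpha\le2\zeta$; see [5].

## 3 The interpolatory Newton-PBS method

**Definition 3.1** Let $0<p\le1$. A map $F$, defined on a neighborhood $\mathbb D$ of $v_*$, belongs to $\mathcal F_p$ if
$$F(v)=At+\big(\varphi_1(t_1),\dots,\varphi_n(t_n)\big)^T,\qquad t=v-v_*,\qquad \varphi_j(\tau)=\tau g_j(\tau^p),\tag{3.1}$$
where $A$ is nonsingular and each $g_j$ is holomorphic on a disc about $0$, with $g_j(0)=0$.

Put $(\mathcal Dg)(u)=g(u)+pug'(u)$. Then
$$\frac{d}{d\tau}\big[\tau g(\tau^p)\big]=(\mathcal Dg)(\tau^p),\qquad F'(v)=A+\operatorname{diag}\big((\mathcal Dg_j)(t_j^p)\big).\tag{3.2}$$
On the cuts $t_j\le0$ we define $F'$ by this formula. Condition (1.3) holds near $v_*$, and $F'(v)$ is complex symmetric whenever $A$ is. A method knows $p$, but it does not know $A$, $g_j$ or $v_*$.

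Define
$$(\omega_0,s_0)=(1,0),\qquad \omega_{k+1}=\omega_k+ps_k,\qquad s_{k+1}=s_k+\omega_k.\tag{3.3}$$
Induction gives $\omega_k\pm\sqrt p\,s_k=(1\pm\sqrt p)^k$, so $\omega_m$ is the number in the abstract.

Let $J=F'(v)$, and suppose that $F$ is known at $x_1=v,x_2,\dots,x_k$, where $k\ge2$. For a trial root $z$, set
$$r_l(z)=F(x_l)-J(x_l-z),\qquad 1\le l\le k.$$
For each component $j$, write $\tau_l=(x_l-z)_j$ and $u_l=\tau_l^p$. Let $P_j$ be the polynomial of degree at most $k-1$ such that
$$\tau_lP_j(u_l)=r_l(z)_j\quad(1\le l<k),\qquad (\mathcal DP_j)(u_1)=0.\tag{3.4}$$
When the $u_l$ are distinct and nonzero, this is Hermite interpolation with a double node at $u_1$. The mismatch at the newest point is the vector $R_k(z)$ with entries
$$R_k(z)_j=r_k(z)_j-\tau_kP_j(u_k).\tag{3.5}$$
Computing $R_k(z)$ requires no new evaluation of $F$. For example,
$$R_2(z)_j=r_2(z)_j-\frac{\tau_2}{p\tau_1}\Big(1+p-\frac{u_2}{u_1}\Big)r_1(z)_j .$$

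**Algorithm 2** One step of the interpolatory Newton-PBS method, with $m\ge2$ and $\Gamma\ge1$.

1. Set $x_1=v$. Evaluate $F(v)$ and $J=F'(v)$, and put $\varepsilon=\|F(v)\|$.
2. Set $h_0=h_1=\varepsilon$ and $h_{k+1}=\Gamma h_k(h_0\cdots h_{k-1})^p$ for $1\le k<m$.
3. Solve $Jd=-F(v)$, and set $z_2=v+d$.
4. For $k=2,\dots,m-1$:
   - Set $x_k=z_k+h_k\mathbf 1$ and evaluate $F(x_k)$.
   - Starting from $z=z_k$, repeat $\lfloor s_k\rfloor+1$ times: solve $Jd=-R_k(z)$ and replace $z$ by $z+d$.
   - Set $z_{k+1}=z$.
5. Return $v^+=z_m+h_m\mathbf 1$.

Each system $Jd=c$ is solved by Algorithm 1, or by any other solver, until
$$\|Jd-c\|\le\varepsilon^p\|c\|.\tag{3.6}$$

The offsets $h_k\mathbf 1$ keep all components away from the cuts and separate the interpolation nodes. By (3.3),
$$h_k=\Gamma^{\beta_k}\varepsilon^{\omega_k},\tag{3.7}$$
where $\beta_k\ge0$ depends only on $k$ and $p$.

## 4 Local convergence of the interpolatory Newton-PBS method

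**Definition 4.1** A *method with $m$ evaluations* receives a point $v$, makes at most $m$ requests for $F$ or one of its derivatives at points of $\mathbb D$, and returns $\Phi_F(v)$. Each request, and the output, is an arbitrary deterministic function of $v$ and the earlier answers. Partially defined rules are extended arbitrarily.

The method is of *Hermite type* if it requests a derivative at a point only after requesting the value and all lower derivatives there. It is of *first-derivative type* if it requests only $F$ and $F'$, at any points.

Let
$$\mathcal K=\{e\in\mathbb C^n:\ \|e-h\mathbf 1\|\le h/2\ \text{for some }h>0\}.$$
The *order* of the method is the supremum of those $\omega$ for which every $F\in\mathcal F_p$ satisfies
$$\|\Phi_F(v)-v_*\|=O(\|v-v_*\|^\omega)\qquad(v\to v_*,\ v-v_*\in\mathcal K).$$
The *efficiency index* is the $m$th root of the order.

Restricting the starting errors to $\mathcal K$ strengthens the barriers of Section 5. Corollary 4.1 shows that the restriction costs the iteration only one evaluation in total. Both (1.2) and Algorithm 2 are of both types.

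**Assumption 4.1** We have $F\in\mathcal F_p$, $v-v_*\in\mathcal K$ and $1\le\Gamma\le\ln(1/\varepsilon)$.

In this section, constants and smallness thresholds depend only on $F,p,m$, and not on $\Gamma$. For $v$ close to $v_*$, (3.1) and the definition of $h_k$ give
$$\varepsilon\asymp\|v-v_*\|,\qquad \|J-A\|\le C\varepsilon^p,\qquad \|J^{-1}\|\le C,\qquad \frac{h_{k+1}}{h_k}\le\Gamma\varepsilon^p\quad(k\ge1).\tag{4.1}$$

**Lemma 4.1** *Let Assumption 4.1 hold, with $v$ sufficiently close to $v_*$, and let $2\le k<m$. Suppose that $\|z_l-v_*\|\le h_l/4$ for $2\le l\le k$. If $b=z-v_*$ satisfies $\|b\|\le h_k/4$, then $R_k(z)$ is well defined and*
$$\|R_k(z)-Jb\|\le C\Gamma\varepsilon^p\|b\|+Ch_{k+1}/\Gamma.\tag{4.2}$$

*Proof* Fix a component $j$. For $2\le l\le k$, both $\tau_l$ and $\tau_l+b_j=(x_l-v_*)_j$ lie in the disc $|\tau-h_l|\le h_l/2$. For $l=1$, both lie in $|\tau-h|\le3h/4$, where $h\asymp\varepsilon$ comes from the definition of $\mathcal K$. None of these discs meets the cut.

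Consequently $|u_l|\asymp h_l^p$, and (4.1) gives $|u_{l+1}|\le|u_l|/2$ for small $\varepsilon$. In particular, (3.4) has a unique solution. Put $u_0=u_1$.

For a function $\chi(\tau)$, let $P_\chi$ be the polynomial of degree at most $k-1$ with
$$\tau_lP_\chi(u_l)=\chi(\tau_l)\quad(1\le l<k),\qquad(\mathcal DP_\chi)(u_1)=\chi'(\tau_1).$$
Define the linear functional $E\chi=\chi(\tau_k)-\tau_kP_\chi(u_k)$. We claim that
$$|E\chi-\chi(\tau_k)|\le Ch_k\Big(|\chi'(\tau_1)|+\sum_{l=1}^{k-1}\frac{|\chi(\tau_l)|}{h_l}\Big).\tag{4.3}$$

To prove this, put $L(u)=\prod_{q=2}^{k-1}(u-u_q)/(u_1-u_q)$. The fundamental polynomials for the data $P(u_1)$, $u_1P'(u_1)$ and $P(u_l)$, $2\le l<k$, are respectively
$$L(u)\big(1-L'(u_1)(u-u_1)\big),\qquad L(u)\frac{u-u_1}{u_1},\qquad\prod_{0\le q<k,\ q\ne l}\frac{u-u_q}{u_l-u_q}.$$
Distinct nodes satisfy $|u_l-u_q|\asymp\max(|u_l|,|u_q|)$, so all these polynomials are bounded at $u_k$. Since $pu_1P_\chi'(u_1)=\chi'(\tau_1)-\chi(\tau_1)/\tau_1$, inequality (4.3) follows.

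Now let $\eta=\varphi_j'(\tau_1+b_j)$, which is the $j$th diagonal entry of $J-A$, and take
$$\chi(\tau)=(Ab)_j+\varphi_j(\tau+b_j)-\eta\tau .$$
By (3.1), $r_l(z)_j=\chi(\tau_l)$ for $1\le l\le k$. Also $\chi'(\tau_1)=0$. Hence $R_k(z)_j=E\chi$. Split
$$\chi=(Ab)_j+\chi_1+\chi_2,\qquad \chi_1(\tau)=\varphi_j(\tau+b_j)-\varphi_j(\tau),\qquad\chi_2(\tau)=\tau\big(g_j(\tau^p)-\eta\big).$$

For the constant term, (4.1) and (4.3) give $|E1-1|\le C\Gamma\varepsilon^p$.

On the discs above, $|\varphi_j'(\tau)|\le C|\tau|^p$ and $|\varphi_j''(\tau)|\le C|\tau|^{p-1}$. Thus $|\chi_1(\tau_l)|\le C\varepsilon^p\|b\|$ and $|\chi_1'(\tau_1)|\le C\varepsilon^{p-1}\|b\|$. By (4.3), $|E\chi_1|\le C\varepsilon^p\|b\|$.

Finally, the interpolation remainder formula gives
$$|E\chi_2|=\Big|\tau_k\,g_j[u_0,\dots,u_k]\prod_{l=0}^{k-1}(u_k-u_l)\Big|\le Ch_k(h_0\cdots h_{k-1})^p=Ch_{k+1}/\Gamma .$$
Adding the three estimates and using $\|J-A\|\le C\varepsilon^p$ proves (4.2). □

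**Theorem 4.1** *Let $F\in\mathcal F_p$ and $m\ge2$. There are $\Gamma_0\ge1$ and $r>0$ with the following property. If $v-v_*\in\mathcal K$, $\|v-v_*\|<r$, $\Gamma_0\le\Gamma\le\ln(1/\varepsilon)$, and the inner solves satisfy (3.6), then Algorithm 2 is well defined and*
$$\|v^+-v_*-h_m\mathbf 1\|\le h_m/4.$$
*In particular,*
$$v^+-v_*\in\mathcal K,\qquad\|v^+-v_*\|\asymp\Gamma^{\beta_m}\|v-v_*\|^{\omega_m}.\tag{4.4}$$

*Proof* We show by induction that $\|z_k-v_*\|\le h_k/4$ for $2\le k\le m$.

By (3.1) and (3.2), $F(v)-J(v-v_*)=O(\varepsilon^{1+p})$. With (3.6), this gives $\|z_2-v_*\|\le C\varepsilon^{1+p}=Ch_2/\Gamma$. The case $k=2$ follows if $\Gamma_0\ge4C$.

Assume the claim up to some $k<m$. Consider one correction at stage $k$, starting from an error $b$ with $\|b\|\le h_k/4$. The new error is
$$b^+=-J^{-1}\big(R_k(z)-Jb\big)+J^{-1}\big(Jd+R_k(z)\big).$$
By Lemma 4.1 and (3.6),
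$$\|b^+\|\le C_1\Gamma\varepsilon^p\|b\|+C_1h_{k+1}/\Gamma .$$
For small $\varepsilon$ we have $C_1\Gamma\varepsilon^p\le1/2$ and $C_1h_{k+1}/\Gamma\le h_k/8$. Hence the bound $\|b\|\le h_k/4$ persists. After $\nu=\lfloor s_k\rfloor+1$ corrections,
$$\|z_{k+1}-v_*\|\le(C_1\Gamma\varepsilon^p)^\nu h_k+2C_1h_{k+1}/\Gamma .$$

Since $h_{k+1}\ge\varepsilon^{ps_k}h_k$, $\nu>s_k$ and $\Gamma\le\ln(1/\varepsilon)$, the first term is at most $h_{k+1}/8$ for small $\varepsilon$. The second is at most $h_{k+1}/8$ if $\Gamma_0\ge16C_1$. This completes the induction, and (4.4) follows from (3.7). □

**Corollary 4.1** *With $\Gamma=\ln(1/\varepsilon)$, Algorithm 2 has order at least $\omega_m$ on $\mathcal F_p$. For any $v\ne v_*$ close enough to $v_*$, the iteration started at $v+\Gamma\|F(v)\|\mathbf 1$ converges and satisfies (4.4) at every step. The same convergence holds for any sufficiently large fixed $\Gamma$, depending on $F$, and the Q-order is then exactly $\omega_m$.*

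*Proof* Powers of $\ln(1/\varepsilon)$ do not affect the supremum in Definition 4.1. By (3.1), $\|v-v_*\|\le2\|A^{-1}\|\,\|F(v)\|$ in a full neighborhood of $v_*$. The shifted starting error therefore lies in $\mathcal K$ once $\Gamma\ge4\|A^{-1}\|$, and it tends to zero as $v\to v_*$. Since $\omega_m>1$, (4.4) can be applied repeatedly. □

**Corollary 4.2** *Suppose also that $A=W+iT$, where $W$ is symmetric positive definite and $T$ is symmetric positive semidefinite. Let the spectral radius of $Q(A)$ be less than $\theta<1$. Near $v_*$, Algorithm 1 reaches (3.6) within*
$$\frac{p\ln(1/\varepsilon)}{\ln(1/\theta)}+O(1)$$
*sweeps. All solves in one outer step share two real Cholesky factorizations.*

*Proof* Choose an operator norm in which $Q(A)$ has norm below $\theta$. By continuity the same holds for $Q(J)$, and the two coefficient matrices of Algorithm 1 remain positive definite. The relative residual after $l$ sweeps is then at most $C\theta^l$. The matrix $J$ is fixed during the step. □

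## 5 Order barriers

**Theorem 5.1** *Let $0<p\le1$ and $n,m\ge1$, and let $\Phi$ be a method with $m$ evaluations. Suppose that either*

*(i) $\Phi$ is of Hermite type and $\Omega=\omega_m$, or*

*(ii) $\Phi$ is of first-derivative type and $\Omega=(1+\sqrt p)^m$.*

*Then there are $F\in\mathcal F_p$ and points $v^{(q)}\to v_*$ with $v^{(q)}-v_*\in\mathcal K$ such that*
$$\frac{\|\Phi_F(v^{(q)})-v_*\|}{\|v^{(q)}-v_*\|^{\omega}}\to\infty\qquad\text{for every }\omega>\Omega .$$
*The map $F$ can be chosen so that $A$ is diagonal with positive definite real and imaginary parts, and $g_1'(0)\ne0$.*

The proof needs four lemmas. The first two bound interpolating polynomials whose nodes lie at very different scales.

Put $\kappa=(1-p)/4$ if $p<1$, and $\kappa=1/4$ if $p=1$. Consider nodes with $0<|u_1|\le\dots\le|u_N|$, repetitions allowed. Write
$$\pi_k=|u_1\cdots u_k|,\qquad \pi_0=1,\qquad D_j=\{u:|u-u_j|\le\kappa|u_j|\}.$$
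In Lemmas 5.1–5.3, constants depend only on $p$ and an upper bound for $N$.

**Lemma 5.1** *Let $\psi$ be holomorphic near $\bigcup D_j$, with $|u\psi(u)|\le B$ on this set. Its Hermite interpolant $\sum_{k<N}H_ku^k$ at $u_1,\dots,u_N$ satisfies $|H_k|\le CB/\pi_{k+1}$.*

*Proof* We have
$$\psi[u_1,\dots,u_{l+1}]=\frac1{2\pi i}\int_{\partial(D_1\cup\dots\cup D_{l+1})}\frac{\psi(u)\,du}{(u-u_1)\cdots(u-u_{l+1})}.$$
On the contour, $|u-u_j|\ge\kappa|u_j|$ for every $j\le l+1$. The part of the contour on $\partial D_j$ has length at most $2\pi\kappa|u_j|$, and $|\psi|\le2B/|u_j|$ there. The divided difference is therefore at most $CB/\pi_{l+1}$ in modulus.

For $k\le l$, the coefficient of $u^k$ in $(u-u_1)\cdots(u-u_l)$ has modulus at most $2^l\pi_l/\pi_k$. Newton's interpolation formula now gives
$$|H_k|\le\sum_{l=k}^{N-1}\frac{CB}{\pi_k|u_{l+1}|}\le\frac{C'B}{\pi_{k+1}}.\qquad\square$$

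**Lemma 5.2** *There is $K>1$ with the following property. Divide the nodes into consecutive blocks, so that the modulus increases by a factor of at least $K$ from the last node of each block to the first node of the next. Assign to each block an operator $\mathcal L$, which is either the identity or $\mathcal D$.*

*Let $\psi$ be holomorphic near $\bigcup D_j$, with $|u\psi|\le B$ and $|u\,\mathcal D\psi|\le B$ on this set. Then there is a polynomial $H=\sum_{k<N}H_ku^k$, with $|H_k|\le CB/\pi_{k+1}$, such that $\mathcal L(H-\psi)$ vanishes at the nodes of each block, counted with multiplicity.*

*Proof* Consider the block $u_{r+1},\dots,u_{r'}$, and let $\mathcal I$ denote Hermite interpolation at these nodes. We have $\mathcal Lu^k=\lambda_ku^k$ with $1\le\lambda_k\le N$. The conditions for this block are equivalent to $\mathcal I\big(u^{-r}\mathcal L(H-\psi)\big)=0$.

For $r\le j<r'$, let $M_{jk}$ and $f_j$ be the coefficients of $u^{j-r}$ in $\mathcal I(u^{k-r})$ and $\mathcal I(u^{-r}\mathcal L\psi)$, respectively. The conditions read
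$$\lambda_jH_j+\sum_{k<r}\lambda_kM_{jk}H_k+\sum_{k\ge r'}\lambda_kM_{jk}H_k=f_j,\qquad r\le j<r'.\tag{5.1}$$

On the discs of this block, $|u|\ge|u_{r+1}|/2$. Hence $|u^{1-r}\mathcal L\psi|\le CB/\pi_r$ there, and $|u^{1+k-r}|\le C\pi_{k+1}/\pi_r$ for $k<r$. Lemma 5.1, applied to the block, gives
$$|f_j|\le\frac{CB}{\pi_{j+1}},\qquad|M_{jk}|\le C\frac{\pi_{k+1}}{\pi_{j+1}}\quad(k<r).$$

For $k\ge r'$, the divided difference of $u^{k-r}$ at $u_{r+1},\dots,u_{l+1}$ is the complete symmetric polynomial of degree $k-l$ in those nodes. Newton's formula gives
$$|M_{jk}|\le C\sum_{l=j}^{r'-1}|u_{j+1}\cdots u_l|\,|u_{l+1}|^{k-l}\le\frac{C'}{K}|u_{j+2}\cdots u_{k+1}|=\frac{C'}K\,\frac{\pi_{k+1}}{\pi_{j+1}}.$$
Here we compared the $k-j$ factors in order, and used $|u_{k+1}|\ge K|u_{l+1}|$ for the last one.

Multiply (5.1) by $\pi_{j+1}$, use the unknowns $\pi_{k+1}H_k$, and collect the equations from all blocks. The right-hand side is $O(B)$. Up to an error $O(1/K)$, the matrix is lower triangular, with bounded entries and diagonal entries at least one. These bounds do not depend on $K$. For large $K$ the matrix therefore has a bounded inverse. □

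We now introduce the scalar test problems. Let $|G|_1$ be the sum of the moduli of the Taylor coefficients of $G$ at zero. Define $r_0$ by $(2r_0)^p=1/4$, and put $\widehat G(u)=1+i+u$. Call $(a,G)$ *admissible* if $|a|<r_0$ and $|G-\widehat G|_1\le1/2$. Set
$$f_{a,G}(x)=(x-a)\,G\big((x-a)^p\big),\qquad|x|<r_0 .$$
The next lemma bounds the change in $G$ needed to conceal a movement of the branch point.

**Lemma 5.3** *There are $\kappa_0,\kappa_1\in(0,1/4]$ with the following property. Let $(a,G)$ be admissible, and consider a list of $N\ge1$ requests at points $x_1,\dots,x_N$. Let $|a'|<r_0$, $b=a'-a$ and $\tau_j=x_j-a'$. Suppose that $0<|b|\le\kappa_0|\operatorname{Im}\tau_j|$ for all $j$, and that either*

*(i) the list is of Hermite type and $w_j=1$ for all $j$, or*

*(ii) the list is of first-derivative type and $w_j\in\{1,2\}$, where $w_j=1$ only if $|\tau_j|\le\kappa_1|\tau_l|$ for all $l<j$.*

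*Then there is a polynomial $H$ such that $f_{a',G+H}$ and $f_{a,G}$ give the same answers to all the requests, and*
$$|H|_1\le\frac{C|b|}{\Delta},\qquad\Delta=\Big(\min_j|\tau_j|\Big)^{1-p}\prod_{j=1}^N|\tau_j|^{pw_j}.\tag{5.2}$$

*Proof* Put $\kappa_0=2^{-1-1/p}$ and $u_j=\tau_j^p$, so that $|u_j|\le1/4$. Define
$$\psi(u)=(1+bu^{-1/p})\,G\big(u(1+bu^{-1/p})^p\big)-G(u).$$
Consider the doubled discs $|u-u_j|\le2\kappa|u_j|$. If $p<1$, they avoid $(-\infty,0]$, because $|\arg u_j|\le p\pi$. If $p=1$, they avoid zero, which suffices. On these discs $|bu^{-1/p}|\le1/2$, and both arguments of $G$ have modulus at most $9/16$.

Thus $\psi$ is holomorphic there, with $|\psi(u)|\le C|b||u|^{-1/p}$. By Cauchy's estimate, on $\bigcup D_j$ we have
$$|u\psi|,\ |u\,\mathcal D\psi|\le B:=C|b|\Big(\min_j|\tau_j|\Big)^{p-1}.$$

The segment from $\tau_j$ to $\tau_j+b$ avoids the real axis. For $x$ near $x_j$ and $u=(x-a')^p$, it follows that
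$$f_{a',G+H}(x)-f_{a,G}(x)=(x-a')\big(H(u)-\psi(u)\big).\tag{5.3}$$
By (3.2), the derivative of (5.3) with respect to $x$ is $\mathcal D(H-\psi)(u)$.

In case (i), let $H$ be the Hermite interpolant of $\psi$ at $u_1,\dots,u_N$. By (5.3), all answers agree. Lemma 5.1, applied after sorting the nodes, gives $|H|_1\le CB/\prod|u_j|$. This is (5.2).

In case (ii), take $K$ from Lemma 5.2 for at most $2N$ nodes, and choose $\kappa_1$ with $\kappa_1^p\le K^{-N}$. Sort the nodes by modulus, and start a new block whenever the ratio of consecutive moduli is at least $K$. Within a block, all ratios are less than $K^N$.

Assign $\mathcal D$ to each block containing only derivative requests. Assign the identity to every other block, and list each derivative node of such a block twice. Lemma 5.2 and (5.3) give a polynomial $H$ that preserves all answers.

A block with $N'$ requests now has at most $2N'-1$ nodes. Only its earliest request can have weight one, so its weights sum to at least $2N'-1$. The moduli within a block are comparable and at most one. The product of the moduli of all listed nodes is therefore at least $c\prod|u_j|^{w_j}$. This proves (5.2). □

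To pass to systems, use the fixed domain $\|v\|<r_0$ and the maps
$$F_{a,G}(v)=\big(f_{a,G}(v_1),(1+i)v_2,\dots,(1+i)v_n\big)^T.\tag{5.4}$$
A similar embedding is used in [10]. For admissible $(a,G)$, this map belongs to $\mathcal F_p$ and has the additional properties stated in Theorem 5.1. Each request for (5.4) is answered by one scalar request of the same derivative order. We therefore identify points with their first coordinates.

**Lemma 5.4** *Let $\Phi$ and $\Omega$ be as in Theorem 5.1. Let $(a,G)$ be admissible, and let $\eta>0$ satisfy $|G-\widehat G|_1+\eta\le1/2$. Let $Z$ be a finite list of requests of the corresponding type, at points $x$ with $\operatorname{Im}(x-a)\ne0$.*

*There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, some admissible pair $(a',G')$ has the following properties.*

1. *$|a'-a|\le\varepsilon/4$, $|G'-G|_1\le\eta$, and the answers on $Z$ are unchanged.*
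2. *When $\Phi$ is applied to $F_{a',G'}$ at $(a+\varepsilon,\varepsilon,\dots,\varepsilon)^T$, its error is at least $c\varepsilon^\Omega$.*
3. *Every request point $x$ of this run, and of $Z$, satisfies $\operatorname{Im}(x-a')\neq0$.*

*Proof* Constants may now depend on $p,m,a,G,Z,\eta$, but not on $\varepsilon$. Take $\kappa_0,\kappa_1$ from Lemma 5.3 for at most $|Z|+m$ requests.

*Construction.* Start with $(a_0,G_0)=(a,G)$ and $\rho_0=\gamma_0\varepsilon$, where $\gamma_0=1/8$. The later radii, chosen below, will satisfy
$$\rho_{k+1}\le\kappa_0\rho_k/2.\tag{5.5}$$
For $k=0,\dots,m$, run $\Phi$ on $F_{a_k,G_k}$ from the given starting point. Let $y_k$ be its $(k+1)$st request point if $k<m$, and its output if $k=m$. Shorter runs are padded with requests for function values.

Choose the sign in $a_{k+1}=a_k\pm i\rho_k$ so that
$$|\operatorname{Im}(y_k-a_{k+1})|\ge\rho_k .$$
Choose $G_{k+1}$ by Lemma 5.3 so that the answers on $Z$ and at $y_0,\dots,y_{k-1}$ are preserved. If this list is empty, take $G_{k+1}=G_k$. Since $\Phi$ is deterministic, $y_0,\dots,y_k$ never change afterwards.

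Put $d_k=|y_k-a_{k+1}|\ge\rho_k$. By (5.5), for every $l>k$,
$$|\operatorname{Im}(y_k-a_l)|\ge\rho_k/2,\qquad d_k/2\le|y_k-a_l|\le2d_k.\tag{5.6}$$
The total movement of the root is at most $2\rho_0=\varepsilon/4$. For small $\varepsilon$, the distances and imaginary parts belonging to $Z$ also change by at most a factor of two. Thus the condition on $|b|$ in Lemma 5.3 always holds, and so does property 3.

*Weights.* In case (i), all weights are one. In case (ii), give the requests in $Z$ weight two. Give $y_k$ weight $w_k=1$ if
$$d_k\le\frac{\kappa_1}4\min\big(\{d_l:l<k\}\cup\{|x-a|:x\in Z\}\big),$$
where an empty minimum is infinite, and weight $w_k=2$ otherwise. By (5.6), these weights meet the condition of Lemma 5.3 at all later stages.

*Radii.* Set $(e_0,S_0)=(1,0)$. For $1\le k<m$, set
$$(e_k,S_k)=\begin{cases}(e_{k-1}+pS_{k-1},\ S_{k-1}+e_{k-1}),&w_k=1,\\(e_{k-1},\ S_{k-1}+2e_{k-1}),&w_k=2.\end{cases}\tag{5.7}$$
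Take $\rho_{k+1}=\gamma_{k+1}\varepsilon^{e_k+pS_k}$ for $0\le k<m$, with $0<\gamma_{k+1}\le\kappa_0\gamma_k/2$. The exponents do not decrease, so (5.5) holds.

We claim that, for a constant $c_k>0$ that may depend on $\gamma_0,\dots,\gamma_k$,
$$\min_{l\le k}d_l\ge c_k\varepsilon^{e_k},\qquad\prod_{l\le k}d_l^{w_l}\ge c_k\varepsilon^{e_k+S_k}.\tag{5.8}$$
For $k=0$, we have $d_0\ge\gamma_0\varepsilon$, and $d_0$ is bounded below by a constant if $w_0=2$. For $k\ge1$, weight one gives $d_k\ge\rho_k=\gamma_k\varepsilon^{e_k}$. Weight two gives $d_k\ge c\varepsilon^{e_{k-1}}$, by the definition of the weights and the induction hypothesis. In both cases (5.8) follows from (5.7).

At the next movement, (5.6) and (5.8) give
$$\Delta\ge c\,\varepsilon^{(1-p)e_k+p(e_k+S_k)}=c\,\varepsilon^{e_k+pS_k},$$
with $c$ independent of $\gamma_{k+1}$. By (5.2), a sufficiently small $\gamma_{k+1}$ makes the change in $G$ at most $\eta/(m+1)$. The first movement changes $G$ by $O(\varepsilon)$, which satisfies the same bound for small $\varepsilon$.

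All pairs are therefore admissible. The pair $(a',G')=(a_{m+1},G_{m+1})$ has property 1, and the error is at least
$$\rho_m=\gamma_m\varepsilon^{e_{m-1}+pS_{m-1}}.$$

*The exponent.* In case (i), (5.7) coincides with (3.3), so the exponent is $\omega_m$.

In case (ii), put $M_k=\max(e_k,\sqrt p\,S_k)$. Since $e_k\le M_k$ and $p\le1$,
$$e_k+\sqrt p\,M_k\le\tfrac12(1+\sqrt p)(e_k+M_k)\le M_k+\sqrt p\,e_k.\tag{5.9}$$
A step of weight one gives $e_{k+1}\le e_k+\sqrt p\,M_k$ and, by (5.9), $M_{k+1}\le M_k+\sqrt p\,e_k$. A step of weight two gives $e_{k+1}=e_k$ and $M_{k+1}\le M_k+2\sqrt p\,e_k$. In either case,
$$e_{k+1}+M_{k+1}\le(1+\sqrt p)(e_k+M_k).$$
Since $e_0+M_0=2$, (5.9) yields $e_{m-1}+pS_{m-1}\le(1+\sqrt p)^m$. □

*Proof of Theorem 5.1* Start with $(a^{(0)},G^{(0)})=(0,\widehat G)$. In round $q\ge1$, apply Lemma 5.4 with $\eta=2^{-q-2}$ and with $Z$ consisting of all requests from earlier rounds. Let $c^{(q)}$ be its constant.

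Choose $\varepsilon_q$ small enough for the lemma and so that $c^{(q)}\ge2/\ln(1/\varepsilon_q)$. Require $\varepsilon_1<r_0/4$. For $q\ge2$, require also
$$\varepsilon_q\le\min\Big\{\frac{\varepsilon_{q-1}}2,\ \ c^{(q-1)}\varepsilon_{q-1}^\Omega,\ \ \min_{x\in Z}|\operatorname{Im}(x-a^{(q-1)})|\Big\}.$$
Let $(a^{(q)},G^{(q)})$ be the resulting pair and $v^{(q)}$ the starting point of the round.

The pairs converge to an admissible pair $(a,G)$, with convergence of $G^{(q)}$ in $|\cdot|_1$, and
$$|a-a^{(q)}|\le\varepsilon_{q+1}/2\qquad(q\ge0).$$
Hence every request point stays off the line $\operatorname{Im}x=\operatorname{Im}a$. Off that line each answer depends continuously on $(a,G)$. The limit $F=F_{a,G}$ therefore reproduces every answer and every output of every round.

Its root is $v_*=(a,0,\dots,0)^T$, and $\|v^{(q)}-v_*-\varepsilon_q\mathbf 1\|\le\varepsilon_q/2$. Thus the starting errors lie in $\mathcal K$ and are comparable to $\varepsilon_q$. Finally,
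$$\|\Phi_F(v^{(q)})-v_*\|\ge c^{(q)}\varepsilon_q^\Omega-\frac{\varepsilon_{q+1}}2\ge\frac{\varepsilon_q^\Omega}{\ln(1/\varepsilon_q)},$$
which proves the theorem. □

**Corollary 5.1** *On $\mathcal F_p$, in every dimension, the maximal order of methods of Hermite type with $m\ge2$ evaluations is $\omega_m$. For Hermite type and for first-derivative type, the supremum of the efficiency index over all $m$ and all methods is $1+\sqrt p$.*

*Proof* Combine Corollary 4.1 and Theorem 5.1 with $\frac12(1+\sqrt p)^m\le\omega_m\le(1+\sqrt p)^m$. □

## 6 Examples

The examples are analytic; no numerical experiments are reported.

**Example 6.1** Let $f(t)=t+t^{1+p}$ and $t\downarrow0$. The Newton point is
$$y=\frac{pt^{1+p}}{1+(1+p)t^p}.$$
Each further step with the frozen derivative multiplies the error by $(1+p)t^p(1+o(1))$. So (1.2) has order exactly $1+2p$ on this equation, even with exact solves. With $m$ evaluations, the frozen Newton method has order $1+(m-1)p$.

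Ostrowski's method [13] has order four at analytic simple roots. Here it gives
$$y-\frac{f(y)}{f'(t)}\,\frac{f(t)}{f(t)-2f(y)}=\big(p(1-p)+o(1)\big)t^{1+2p}.$$
Thus this classical optimal method gains no order over (1.2) when $p<1$.

**Example 6.2** The system $F(v)=Av+c\,(v_1^{4/3},\dots,v_n^{4/3})^T$ of [4, Example 5.1] belongs to $\mathcal F_{1/3}$. Its matrix $A$ has symmetric positive definite real and imaginary parts, so Corollary 4.2 applies for $0<\alpha\le2\zeta$. Table 1 compares the orders for this exponent.

**Table 1** Orders for $p=1/3$ with one Jacobian and $m-1$ function values

| $m$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Frozen Newton method | $4/3$ | $5/3$ | $2$ | $7/3$ | $8/3$ |
| Algorithm 2 (maximal for Hermite type) | $4/3$ | $2$ | $28/9$ | $44/9$ | $208/27$ |

**Example 6.3** Theorem 5.1(i), whose witness has $g_1'(0)\neq0$, does not extend to arbitrary derivative requests. Let $n=1$, $p=1/2$ and $c=g_1'(0)\ne0$. Three differentiations remove the terms $t$ and $t^2$ from (3.1), so
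$$F'''(v)=-\tfrac38ct^{-3/2}(1+O(t)),\qquad F^{(4)}(v)=\tfrac9{16}ct^{-5/2}(1+O(t)).$$
Hence $v+3F'''(v)/(2F^{(4)}(v))=v_*+O(t^2)$. Two evaluations give order at least $2$ on every such problem, whereas $\omega_2=3/2$. At analytic roots, by contrast, skipping derivatives cannot raise the maximal order [9].

## 7 Conclusions

For weakly nonlinear systems in $\mathcal F_p$, the three evaluations of the modified Newton-PBS method support order $1+3p$. No deterministic method of Hermite type without memory does better. With $m$ such evaluations the exact value is $\omega_m$. One Jacobian suffices to attain it, and under the hypotheses of Corollary 4.2 so do two real factorizations. Taking Jacobians at unrelated points does not raise the efficiency index above $1+\sqrt p$.

The gain is measured in evaluations and factorizations. Algorithm 2 performs more solves with the frozen matrix than (1.2), four instead of two when $m=3$, and we make no claim about running time.

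Two questions remain open. For methods of first-derivative type with fixed $m$ and $p<1$, we have only located the maximal order between $\omega_m$ and $(1+\sqrt p)^m$. We have also not determined the maximal order when $p$ is unknown.
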